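# Spurious mass zeros at finite statistics in chiral random matrix theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mass zeros of the partition function of Gaussian chiral random matrix theory when the ensemble average is replaced by an average over $K=N^{\alpha+o(1)}$ independent quenched configurations, and the matrix size $N$ tends to infinity. The Dyson index $\beta>0$, the topological charge and the number $N_f$ of degenerate flavours are arbitrary but fixed. For $\alpha>N_f^2/\beta$ the microscopic zeros are reproduced. For $0<\alpha<N_f^2/\beta$, spurious zeros appear in every sector strictly between the real and imaginary axes. They reach out to $|m|=K^{-\beta/N_f^2+o(1)}$, and we compute their density between this radius and the microscopic scale. In the same range of $\alpha$ the microscopic limit is a random entire function. Its mean free energy per flavour is that of a theory with $\sqrt{\beta\alpha}$ flavours.

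## 1 Introduction

Chiral symmetry breaking can be read from the small eigenvalues of the Dirac operator [1], or from the Yang–Lee zeros [2] of the partition function in the complex quark mass. Following a suggestion of Leutwyler and Smilga [3], Jackson, Lang, Oswald and Splittorff [4] related the two in chiral random matrix theory ($\chi$RMT). In the unitary ensemble with one flavour, the zeros are trapped by the most probable positions of the eigenvalues.

As stressed in [4], eigenvalues belong to one gauge field configuration, whereas zeros belong to the average over all of them. A simulation lies in between, since it averages the determinant over $K$ configurations. For $K=1$ its zeros are the eigenvalues, and for $K=\infty$ they are the true zeros. For one flavour both sets lie on the imaginary axis. We ask which microscopic theory is seen in between, and whether the zeros meanwhile keep away from the direction of physical masses.

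False zeros are familiar at finite density, where they come from the sign problem. Halász, Osborn, Stephanov and Verbaarschot [5] found numerically that zeros in the chemical potential require exponentially many configurations; see also [6]. In the opposite direction, Barhoumi, Hughes, Najnudel and Nikeghbali [7] proved that a real linear combination of a fixed number of independent $SU(N)$ characteristic polynomials keeps almost all its zeros on the unit circle. In our problem the weight is positive at real mass, and $K$ grows as a power of $N$.

The mechanism we find is the freezing of Derrida's random energy model [8], whose limiting weights were described by Ruelle [9]. The zeros of that model in complex temperature were obtained by Derrida and, rigorously, by Kabluchko and Klimovsky [10]. There the ranking of configurations does not depend on the temperature, and a compact part of the frozen phase contains $O(1)$ zeros. Here the ranking changes with the mass, and each decade in $|m|$ contributes new zeros. A link between zeros and such reshuffling has been studied for spin glasses with replicas [11]. Our threshold agrees with the entropy criterion of Chatterjee and Diaconis [12] for estimating a single integral by importance sampling. What we add is the limiting function below the threshold and the location and density of the zeros.

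Section 2 defines the model and states the results. In section 3 we show that the logarithm of the determinant behaves as a sum of Gaussian modes, also on rare configurations. Section 4 derives the density of spurious zeros, and section 5 treats the microscopic limit. We conclude in section 6.

## 2 Zeros of the sampled partition function in $\chi$RMT

### 2.1 Chiral random matrix theory

In the normalization of [4], the positive eigenvalues of the quenched chiral ensemble [13] have the joint density

$$
P_\nu(\lambda)\propto\prod_{j<k}|\lambda_j^2-\lambda_k^2|^\beta\prod_{k=1}^N\lambda_k^{\beta\nu+\beta-1}e^{-N\beta\lambda_k^2/2}.\tag{1}
$$

We allow any $\beta>0$ and any real $\nu>-1$. Omitting the factor from the exact zero modes, we write

$$
d(m)=\prod_{k=1}^N(m^2+\lambda_k^2),\qquad Z_N^{N_f}(m)=\langle d(m)^{N_f}\rangle .
$$

For every $\beta$ one has $Z_N^1(m)\propto L_N^\nu(-Nm^2)$ [14]. Given a positive integer $N_f$ and $K$ independent configurations drawn from (1), the sampled partition function is

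$$
Z_{N,K}(m)=\frac1K\sum_{n=1}^K d_n(m)^{N_f},\qquad K=N^{\alpha+o(1)},\quad\alpha>0 .
$$

Its zeros are symmetric about both axes. All limits are $N\to\infty$ at fixed $\beta,\nu,N_f,\alpha$.

### 2.2 Spurious zeros

Let $\gamma$ be a standard real Gaussian variable. For $0<\theta<1$ and $0<\psi<\pi/2$ define, with principal powers,

$$
v=\frac{N_f^2}{\beta}\log\frac1{\cos\psi},\qquad J_\theta(v,\phi)=\mathrm E\,\big(2i\cos(\phi+\sqrt v\,\gamma)\big)^\theta ,
$$

$$
U_\theta(\psi)=\frac{\theta v}{2}+\frac1{2\pi\theta}\int_0^{2\pi}\log|J_\theta(v,\phi)|\,d\phi,\qquad \rho_\theta(\psi)=\frac{U_\theta''(\psi)}{2\pi}.\tag{2}
$$

**Theorem 1.** *Let $x_*=\beta\alpha/N_f^2$.*

*(a) For $\omega<\pi/2$ and $\epsilon>0$ there is a constant $B$ such that, with probability tending to one, $Z_{N,K}$ has no zero with $|\arg m|\le\omega$ and $|m|\ge\max(B/N,\,N^{-x_*+\epsilon})$.*

*(b) Let $x_*<x_1<x_2<1$ and $0<\psi_1<\psi_2<\pi/2$. Let $\mathcal N$ be the number of zeros with $N^{-x_2}\le|m|\le N^{-x_1}$ and $\psi_1\le\arg m\le\psi_2$. Then, in probability,*

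$$
\frac{\mathcal N}{\log N}\longrightarrow\int_{x_1}^{x_2}dx\int_{\psi_1}^{\psi_2}d\psi\;\rho_{\sqrt{x_*/x}}(\psi)>0 .\tag{3}
$$

Thus for $\alpha<N_f^2/\beta$ every such sector contains zeros, however close it is to the real axis. The outermost one has modulus $K^{-\beta/N_f^2+o(1)}$.

### 2.3 A fractional number of flavours

In the microscopic variables $\mu=2Nm$ and $\zeta_k=2N\lambda_k$, put

$$
\Xi_N(\mu)=\frac{d(\mu/2N)}{d(0)}=\prod_k\Big(1+\frac{\mu^2}{\zeta_k^2}\Big).
$$

Weighting (1) with $d(0)^s$, that is with $s$ massless flavours, changes $\nu$ into $\nu+2s/\beta$. This is flavour–topology duality, and it makes sense for every real $s>0$. In section 5 we check that in this ensemble $\Xi_N$ converges in law to a random entire function $\Xi^{(s)}$, and that

$$
Z^{(s)}(\mu):=\lim_{N\to\infty}\frac{Z_N^s(\mu/2N)}{Z_N^s(0)}=\mathrm E\,\Xi^{(s)}(\mu)^s .\tag{4}
$$

Here $\mu$ is real, or complex if $s$ is an integer.

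Let $T_1<T_2<\cdots$ be a Poisson process of unit rate on the positive half-line. For $0<\theta<1$ the Poisson–Dirichlet weights are

$$
p_l=T_l^{-1/\theta}\Big/\sum_jT_j^{-1/\theta}.\tag{5}
$$

**Theorem 2.** *Let $s=\sqrt{\beta\alpha}$. The following limits hold locally uniformly in $\mu\in\mathbb C$, so that the zeros converge as well.*

*(a) If $s>N_f$, then $Z_{N,K}(\mu/2N)/Z_{N,K}(0)\to Z^{(N_f)}(\mu)$ in probability.*

*(b) If $s<N_f$, this ratio converges in law to*

$$
\mathcal Z(\mu)=\sum_{l\ge1}p_l\,\Xi_l(\mu)^{N_f},\qquad\theta=s/N_f,\tag{6}
$$

*where the $\Xi_l$ are independent copies of $\Xi^{(s)}$, independent of the weights. Any given point, in particular any zero of $Z^{(N_f)}$, is almost surely not a zero of $\mathcal Z$. For real $\mu$,*

$$
\frac1{N_f}\,\mathrm E\log\mathcal Z(\mu)=\frac1s\log Z^{(s)}(\mu).\tag{7}
$$

Equation (7) says that a sample which is too small has, on average, the free energy per flavour of the theory with $s$ flavours, including its full dependence on $\mu$.

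## 3 Normal modes of the determinant

We work in a sector $|\arg m|\le\omega<\pi/2$. Constants $c,C>0$ may depend on $\omega$, which we enlarge slightly whenever Cauchy's estimate or a mean value inequality is used. Put

$$
R=\sqrt{m^2+4},\qquad u=\frac{R-m}2,\qquad b=1-\frac2\beta .
$$

We centre the logarithm of the determinant by writing $h(m)=\log d(m)-\ell(m)$, where

$$
\ell'(m)=2Nu-\frac{b\,u'+(2\nu+b)u/m}{R},\qquad \ell(m)-2N\log m\to0\quad(m\to\infty).
$$

Then $h$ is analytic for $\operatorname{Re}m>0$, and $h(\bar m)=\overline{h(m)}$.

We compare $h$ with $\sum_{k\ge1}\sqrt{2/(\beta k)}\,\gamma_k u^{2k}$, where the $\gamma_k$ are independent standard Gaussians. The variances $1/k$ reflect the linear dispersion relation of [4]. The covariance of this series is

$$
\Gamma(m,m')=-\frac2\beta\log\big(1-u(m)^2u(m')^2\big).
$$

For small arguments in the sector,

$$
\Gamma(m,m')=-\frac2\beta\log(m+m')+O(|m|+|m'|).\tag{8}
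$$

By a *combination* we mean a sum $Y=\sum_ac_ah(m_a)$ with a bounded number of terms, bounded complex coefficients, and points $m_a$ in the sector with $N|m_a|\ge1$. Its real and imaginary parts are again combinations. We extend $\Gamma$ bilinearly to combinations.

### 3.1 The loop equation

We use loop equations as in Johansson [15]. The idea of obtaining optimal bounds from higher loop equations is that of Bourgade, Mody and Pain [16]. In a sector the argument is short.

Let $y_k=\lambda_k^2$, $G=d'/d=\sum_k2m/(m^2+y_k)$ and $\delta=G-2Nu$. Integration by parts with the vector field $y_k/(m^2+y_k)$ gives, for smooth $\Phi$ of polynomial growth,

$$
\Big\langle\Phi\,\Big[G^2+2NmG-4N^2+bG'+(2\nu+b)\frac Gm\Big]\Big\rangle+\frac8\beta\Big\langle\sum_k\frac{y_k}{m^2+y_k}\frac{\partial\Phi}{\partial y_k}\Big\rangle=0.\tag{9}
$$

There are no boundary terms, since $\beta>0$ and $\nu>-1$. The first three terms in the square bracket equal $\delta(G+2N/u)=\delta(\delta+2NR)$.

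Fix a combination $Y$. Let $\langle\cdot\rangle'$ be the average reweighted by $|e^Y|$, and let $\|\cdot\|$ be its $L^2$ norm. Put $g=\sum_k|m|/(|m|^2+y_k)$. In the sector $|m^2+y|\ge(|m|^2+y)\cos\omega$, and

$$
\operatorname{Re}(G+2N/u)\ge c(g+N),\qquad cg\le|G|\le Cg,\qquad|mG'|\le Cg .
$$

Insert $\Phi=|e^Y|\,\overline{\delta(m)}$ in (9) and take the real part. Since $|\partial Y/\partial y_k|\le C/y_k$, we obtain

$$
\big\langle|\delta|^2(g+N)\big\rangle'\le C\Big\langle\frac{g|\delta|}{|m|}+\frac g{|m|^2}\Big\rangle' .
$$

The first term on the right is absorbed by the arithmetic–geometric mean inequality. This leaves $N\|m\delta\|^2\le C\langle g\rangle'\le C(N+\|\delta\|)$, and hence

$$
\|\delta(m)\|\le\frac C{|m|},\qquad\langle g\rangle'\le CN\qquad(N|m|\ge\tfrac12).\tag{10}
$$

Next insert $\Phi=e^Y$. The last term of (9) becomes the average of $e^Y$ times

$$
\frac4\beta\sum_ac_a\frac{mG(m)-m_aG(m_a)}{m^2-m_a^2}.
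$$

Because $mu=1-u^2$ and $u'=-u/R$, replacing $G$ by $2Nu$ in this expression gives $-2NR\sum_ac_a\partial_m\Gamma(m,m_a)$. Thus (9) reads

$$
\begin{aligned}
&2NR\,\Big\langle e^Y\Big[h'(m)-\sum_ac_a\partial_m\Gamma(m,m_a)\Big]\Big\rangle\\
&\quad=-\Big\langle e^Y\Big[\delta^2+b\delta'+(2\nu+b)\frac\delta m+\frac4\beta\sum_ac_a\frac{m\delta(m)-m_a\delta(m_a)}{m^2-m_a^2}\Big]\Big\rangle .
\end{aligned}
$$

By (10) the right side has modulus at most $C|m|^{-2}\langle|e^Y|\rangle$. Here we use Cauchy's estimate for $\delta'$, and for the last term when $|m-m_a|\le c|m|$. Since $|R|\ge c$, integration along the ray from $m$ to infinity gives

$$
\langle e^Yh(m)\rangle=\Gamma(h(m),Y)\langle e^Y\rangle+O\Big(\frac1{N|m|}\Big)\langle|e^Y|\rangle\qquad(N|m|\ge1).\tag{11}
$$

The error depends on $m$ but not on the $m_a$. This will allow us to reach the microscopic scale.

Let $\varepsilon=\max_a(N|m_a|)^{-1}$. For real $Y$, apply (11) to the derivative of $\log\langle e^{\tau Y}\rangle$ on $0\le\tau\le1$. This gives

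$$
\langle e^Y\rangle=e^{\Gamma(Y,Y)/2+O(\varepsilon)}\qquad(Y\text{ real}).\tag{12}
$$

For complex $Y$ use the path $Y_\tau=\operatorname{Re}Y+i\tau\operatorname{Im}Y$. Then (11) is a linear differential equation for $\langle e^{Y_\tau}\rangle$. As $\Gamma$ is a covariance, $\operatorname{Re}\Gamma(Y_\tau,Y_\tau)$ does not increase with $\tau$, so errors are not amplified. Therefore

$$
\langle e^Y\rangle=e^{\Gamma(Y,Y)/2}+O(\varepsilon)\langle|e^Y|\rangle .\tag{13}
$$

### 3.2 Configurations with a given determinant

Take a real reference mass $r=N^{-x+o(1)}$ with $0<x\le1$, and points $w_1,\dots,w_p$ in a compact part of the right half-plane. Assume $Nr\ge1$ and $Nr|w_j|\ge1$. Put

$$
L=h(r),\qquad V_j=h(w_jr)-h(r),\qquad\sigma^2=\Gamma(r,r)\sim\frac{2x}\beta\log N .
$$

For bounded real $t$, let $\langle\cdot\rangle_t$ be the average reweighted by $e^{tL}$. It describes $t$ flavours of mass $r$.

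Let $W$ be a linear combination of the $V_j$ and $\bar V_j$ with bounded coefficients. By (8), $\Gamma(L,W)$ and the covariances among such combinations are bounded. Equations (12) and (11) then give

$$
\langle|e^W|\rangle_t\le C,\qquad\Big|\frac{d}{dt}\langle e^W\rangle_t\Big|\le C.\tag{14}
$$

We need two local statements. The first is

$$
\sigma\,\big\langle|e^W|\,\mathbf 1_{y\le L\le y+1}\big\rangle_t\le C\qquad\text{for all real }y.\tag{15}
$$

For the second, suppose that $t\to s$ and that the vector $V$ converges in law to $V^\infty$ under $\langle\cdot\rangle_s$. Then, for bounded continuous $f(y,V)$ vanishing at large $|y|$,

$$
\sqrt{2\pi}\,\sigma\,\big\langle f(L-t\sigma^2,V)\big\rangle_t\longrightarrow\int\mathrm E f(y,V^\infty)\,dy.\tag{16}
$$

To prove them, let $L'=h(r\log N)$ and $\Lambda=\log\log N$. For bounded real $k$ consider

$$
Y_\tau=tL+W+ik(L-L')+ik\tau L',\qquad\Psi(\tau)=\langle e^{Y_\tau}\rangle/\langle e^{tL}\rangle .
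$$

By (8), $\Gamma(L',L)$ and $\Gamma(L',L')$ both equal $\sigma^2+O(\Lambda)$, and $\Gamma(L',W)=O(1)$. Equation (11) at $m=r\log N$ gives

$$
\Psi'(\tau)=\big(ikt\sigma^2-\tau k^2\sigma^2+O(|k|\Lambda)\big)\Psi(\tau)+O(1/\log N).
$$

Since $\Lambda=o(\sigma)$, the integrating factor from $\tau$ to $1$ is bounded. Integrating (10) shows that $L-L'$ has $L^2$ norm $O(\Lambda)$, so that $\Psi(0)=\langle e^W\rangle_t+O(|k|\Lambda)$. It follows that

$$
\big\langle e^{ik(L-t\sigma^2)+W}\big\rangle_t=e^{-k^2\sigma^2/2+O(|k|\Lambda)}\big(\langle e^W\rangle_t+O(|k|\Lambda)\big)+O(1/\log N).
$$

On any bounded interval of $k$, this differs from $e^{-k^2\sigma^2/2}\langle e^W\rangle_t$ by $o(1/\sigma)$ in $L^1(dk)$.

The last step is the usual one for local limit theorems [17]. Take a continuous, strictly positive, integrable $f_0$ whose Fourier transform has compact support. Fourier inversion applied to the translates of $f_0$, with $W$ replaced by $\operatorname{Re}W$, gives (15).

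Now apply Fourier inversion to $f_0(y)e^{iay}$, with $a$ real and $W$ imaginary. Together with (14), this shows that the law of $(L-t\sigma^2,V)$, multiplied by $\sqrt{2\pi}\sigma f_0(y)$, has a Fourier transform converging to that of $f_0(y)dy\otimes\mathrm{Law}(V^\infty)$. Lévy's continuity theorem, applied with the test function $f/f_0$, gives (16).

We note one consequence. Choose $t=y/\sigma^2$ in (15), and in (16) with no $V$. The factor $e^{tL}$ varies by a bounded ratio on $[y,y+1]$. Hence, for fixed $B$ and large $N$,

$$
\big\langle|e^W|\,\mathbf 1_{y\le L\le y+1}\big\rangle\le C\,\big\langle\mathbf 1_{y\le L\le y+1}\big\rangle\qquad(|y|\le B\sigma^2).\tag{17}
$$

The bound is uniform in $y$, and in $x$ bounded away from zero, because (16) holds along every convergent sequence of parameters.

## 4 Effects of finite statistics

In the right half-plane $Z_{N,K}$ has the same zeros as

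$$
S(m)=\sum_{n=1}^Ke^{N_fh_n(m)} .
$$

### 4.1 The region without zeros

Let $X=e^{N_fh(m)}$. In the sector, $\Gamma(\operatorname{Im}h,\operatorname{Im}h)$ is bounded and

$$
\Gamma(\operatorname{Re}h,\operatorname{Re}h)=\frac2\beta\log^+\frac1{|m|}+O(1).
$$

By (12) and (13), $|\langle X\rangle|\ge c\langle|X|\rangle$ once $N|m|$ exceeds a large constant. For $|m|\ge1$ the same equations bound the variance of $X$ by $C/|m|$.

For independent centred variables and $1<q\le2$, the von Bahr–Esseen inequality [18] states that $\mathrm E|\sum X_n|^q\le C\sum\mathrm E|X_n|^q$. With (12) it yields

$$
\Big\langle\Big|\frac{S(m)}{K\langle X\rangle}-1\Big|^q\Big\rangle\le CK^{1-q}\times\begin{cases}|m|^{-q(q-1)N_f^2/\beta},&|m|\le1,\\ |m|^{-q/2},&|m|\ge1.\end{cases}\tag{18}
$$

The function averaged on the left is subharmonic, and it equals one at a zero $m_0$ of $S$. Its integral against $d^2m/|m|^2$ over the disc $|m-m_0|<c|m_0|$ is therefore bounded below.

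Put $r=\max(B/N,N^{-x_*+\epsilon})$. By (18) and Markov's inequality, the probability of a zero in the sector with $|m_0|\ge r$ is at most

$$
CK^{1-q}+C\big(Kr^{qN_f^2/\beta}\big)^{1-q}.
$$

This tends to zero for $q$ close enough to one, which proves Theorem 1(a).

### 4.2 The dominant configurations

Return to the setting of section 3.2, with $x_*<x\le1$. By (12) and continuity we can choose $t>0$ such that $K\langle e^{t(L-t\sigma^2)}\rangle=\sqrt{2\pi}\,\sigma$. Then $t^2\sigma^2\sim2\log K$, and so

$$
t\to s=\sqrt{\beta\alpha/x},\qquad\theta:=s/N_f=\sqrt{x_*/x}<1 .
$$

Suppose that $V$ converges in law to $V^\infty$ under $\langle\cdot\rangle_s$. Undoing the reweighting in (15) and (16) gives

$$
K\big\langle|e^W|\,\mathbf 1_{y\le L-t\sigma^2\le y+1}\big\rangle\le Ce^{-ty},\qquad K\big\langle f(L-t\sigma^2,V)\big\rangle\to\int\mathrm Ef(y,V^\infty)e^{-sy}dy.\tag{19}
$$

Up to a common factor, one configuration contributes the vector

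$$
A=e^{N_f(L-t\sigma^2)}\big(1,e^{N_fV_1},\dots,e^{N_fV_p}\big)
$$

to $(S(r),S(w_1r),\dots,S(w_pr))$. For a real linear form $\xi$ we have $|1-e^{i\xi(A)}|\le\min(2,C|A|)$. Since $0<s<N_f$, the first part of (19) shows that the range $|L-t\sigma^2|>B$ contributes at most $Ce^{-cB}$ to $K\langle|1-e^{i\xi(A)}|\rangle$.

The second part of (19) now gives the limit of $\langle e^{i\xi(A)}\rangle^K$. It is the characteristic function of a sum over a Poisson process of intensity $e^{-sy}dy$, with independent marks $V^{(l)}$ distributed as $V^\infty$. The points of this process satisfy $e^{N_fy_l}=(sT_l)^{-1/\theta}$. Hence, jointly in $j$ and in law,

$$
\frac{S(w_jr)}{S(r)}\longrightarrow\sum_lp_l\,e^{N_fV_j^{(l)}}.\tag{20}
$$

The limits at two different exponents $x<\tilde x$ are independent. Mark the second set of quantities with a tilde. It suffices to show that

$$
K\big\langle|1-e^{i\xi(A)}|\,|1-e^{i\tilde\xi(\tilde A)}|\big\rangle\to0 .
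$$

Up to $Ce^{-cB}$, this is at most $4K$ times the probability that both $L\ge t\sigma^2-B$ and $\tilde L\ge\tilde t\tilde\sigma^2-B$. By (8), $\Gamma(L,\tilde L)/(\sigma\tilde\sigma)\to\varkappa=\sqrt{x/\tilde x}<1$. Markov's inequality and (12), with $Y=(tL+\tilde t\tilde L)/(1+\varkappa)$, bound that probability by $K^{-2/(1+\varkappa)+o(1)}=o(1/K)$. Thus different mass scales are dominated by different configurations.

### 4.3 The angular profile

Let $x<1$ and take the single point $w=e^{i\psi}$. Now $\varepsilon\to0$ in (12) and (13), so $V^\infty$ exists and is Gaussian. From (8),

$$
\mathrm EV^\infty=-\frac{2s}\beta\log\frac{1+w}2,\qquad \mathrm E(V^\infty-\mathrm EV^\infty)^2=\frac2\beta\log\frac{(1+w)^2}{4w},
$$

and $N_f\operatorname{Im}V^\infty$ has the variance $v$ of section 2.2. The two displayed identities give $|\mathrm Ee^{sV^\infty}|=1$. For $X=e^{N_fV^\infty}$ it follows that $\mathrm E|X|^\theta=e^{\theta^2v/2}$. Reweighting by $|X|^\theta$ shifts the Gaussian phase of $X$ by a constant $\phi_0$ and leaves its variance unchanged. Therefore

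$$
\mathrm E\big(2i\operatorname{Re}(e^{i\phi}X)\big)^\theta=e^{\theta^2v/2}J_\theta(v,\phi+\phi_0).\tag{21}
$$

Let $a_l$ be independent copies of a real variable $a$ with $0<\mathrm E|a|^\theta<\infty$. The sum $\sum_lT_l^{-1/\theta}a_l$ is strictly stable, with characteristic function $\exp(-c_\theta k^\theta\,\mathrm E(-ia)^\theta)$ for $k>0$. Its logarithmic moment is [19]

$$
\mathrm E\log\Big|\sum_lT_l^{-1/\theta}a_l\Big|=\frac1\theta\log|\mathrm E(ia)^\theta|+\mathrm E\log\sum_lT_l^{-1/\theta}.\tag{22}
$$

We apply this with $a=2\operatorname{Re}(e^{i\phi}X)$, and use that $\log|z|$ is the mean of $\log|2\operatorname{Re}(e^{i\phi}z)|$ over $\phi$. The two averages may be interchanged, since these stable laws have uniformly bounded densities and uniform power tails. With (21) we find

$$
\mathrm E\log\Big|\sum_lp_lX_l\Big|=U_\theta(\psi).\tag{23}
$$

### 4.4 Counting the zeros

Define

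$$
D_N(x,\psi)=\log\frac{|S(N^{-x}e^{i\psi})|}{S(N^{-x})} .
$$

We first show that, uniformly for $x$ in a compact part of $(x_*,1)$,

$$
\Big\langle\int_0^\omega D_N(x,\psi)^2\,d\psi\Big\rangle\le C.\tag{24}
$$

Put $r=N^{-x}$ and $F(w)=S(wr)/S(r)$. Let $\pi(y)$ be the expected share of the first configuration in $S(r)$, given that it has $L=y$. Then

$$
K\langle\pi(L)\rangle=1,\qquad\pi(y)\le\pi(y+1)\le e^{N_f}\pi(y),\qquad\langle|F(w)|\rangle\le K\big\langle\pi(L)|e^{N_fV}|\big\rangle .
$$

By (17), the range $|L|\le B\sigma^2$ contributes a bounded amount to the last expression. By (12) and Cauchy–Schwarz, the rest is at most $CKe^{-B^2\sigma^2/4}$, which vanishes for large fixed $B$. So $\langle|F|\rangle$ is locally bounded. The mean value inequality then gives $\langle M\rangle\le C$, where $M=\sup_\Omega|F|$ and $\Omega$ is a fixed small neighbourhood of the arc $\{e^{i\psi}:|\psi|\le\omega\}$.

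On $\Omega$ the function $\log(M/|F|)$ is a non-negative harmonic function plus a sum of Green functions. Its value at $w=1$ is $\log M$. The $L^2$ norm of each summand on the arc is at most $C$ times its value at $1$, by Harnack's inequality and the square integrability of the logarithm. Thus $\log|F|$ has $L^2$ norm at most $C\log M$ on the arc, and (24) follows.

Now take smooth functions $\kappa$ and $\varphi$ with compact supports in $(x_*,1)$ and $(0,\pi/2)$. The zeros are counted by $\Delta\log|S|/2\pi$. In the variable $\log m=-x\log N+i\psi$ this gives

$$
\frac{2\pi}{\log N}\sum_{\rm zeros}\kappa(x)\varphi(\psi)=\iint\big[D_N+\log S(N^{-x})\big]\Big[\kappa\varphi''+\frac{\kappa''\varphi}{\log^2N}\Big]dx\,d\psi .
$$

At real mass, (12) bounds both $\langle S\rangle$ and $\langle1/S\rangle$ by powers of $N$, so $\langle|\log S|\rangle=O(\log N)$. With (24), this makes the term containing $\kappa''$ negligible. Since $\int\varphi''=0$, only $\iint D_N\kappa\varphi''$ remains.

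Truncate $D_N$ at $\pm B$. By (20), the independence at different $x$, and bounded convergence, the mean of the truncated integral converges and its variance tends to zero. The bound (24) allows us to remove the truncation. By (23) we obtain, in probability,

$$
\frac1{\log N}\sum_{\rm zeros}\kappa\varphi\longrightarrow\frac1{2\pi}\iint U_\theta\,\kappa\varphi''\,dx\,d\psi=\iint\rho_\theta\,\kappa\varphi\,dx\,d\psi,\qquad\theta=\sqrt{x_*/x}.
$$

This shows that $\rho_\theta\ge0$. Approximating indicator functions from above and below gives the limit in (3).

It remains to see that the limit is positive. The function $J_\theta$ has positive real part, and a Fourier series $\sum_nj_ne^{in\phi-n^2v/2}$ with bounded $j_n$ and $j_0\ne0$. Hence $\rho_\theta$ is real analytic on $(0,\pi/2)$. As $v\to\infty$, the $v$-derivatives of the integral in (2) tend to zero, so

$$
\rho_\theta(\psi)\sim\frac{\theta N_f^2}{4\pi\beta\cos^2\psi}\qquad(\psi\to\pi/2).
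$$

Thus $\rho_\theta$ does not vanish on any interval. This completes the proof of Theorem 1.

## 5 The microscopic limit

Write $\mathrm E_a$ for the average in (1) with $\nu$ replaced by $a>-1$. Ramírez and Rider [20] proved, for every $\beta>0$, that any fixed number of the smallest $\zeta_k$ converge jointly in law. The limiting points are positive and distinct, and they tend to infinity. The bound on $\langle g\rangle'$ in (10), with $Y=0$, gives

$$
\mathrm E_a\sum_{\zeta_k>\mu}\zeta_k^{-2}\le C/\mu\qquad(\mu\ge1).
$$

Hence $\Xi_N$ converges in law, locally uniformly, to the product over the limiting points. For $a=\nu+2s/\beta$ this defines $\Xi^{(s)}$.

We also need moments. The density of the ordered $y_k$ is log-supermodular, because the mixed derivative of $\log(y_k-y_j)$ is positive. Increasing functions are therefore positively correlated [21]. Let $\mu$ be real and $t>0$, and suppose that $a'=a-2t/\beta>-1$. Both $d(\mu/2N)^t$ and $\Xi_N(\mu)^{-t}$ are increasing, so

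$$
\mathrm E_a\Xi_N(\mu)^t=\frac{\mathrm E_{a'}\,d(\mu/2N)^t}{\mathrm E_{a'}\big[d(\mu/2N)^t\,\Xi_N(\mu)^{-t}\big]}\le\frac1{\mathrm E_{a'}\Xi_N(\mu)^{-t}}\le C.\tag{25}
$$

For $a=\nu+2s/\beta$ we may take $t$ slightly larger than $s$. Then $\Xi_N^s$ is uniformly integrable, and (4) follows.

Fix $\mu_0\ge4$ and put $r=\mu_0/2N$. Note that $|d(m)|\le d(r)$ for $|m|\le r$.

Suppose first that $\alpha>N_f^2/\beta$. For $|m|\le r$, the von Bahr–Esseen inequality and (12) give

$$
\Big\langle\Big|\frac{Z_{N,K}(m)-Z_N^{N_f}(m)}{Z_N^{N_f}(r)}\Big|^q\Big\rangle\le C\big(KN^{-qN_f^2/\beta}\big)^{1-q}.
$$

This tends to zero for $q$ close to one. The mean value inequality and (4) now prove Theorem 2(a).

Suppose next that $\alpha<N_f^2/\beta$. We use section 4.2 with $x=1$ and real points $w_j\in[\frac12,1]$. The average $\langle\cdot\rangle_s$ is $\mathrm E_{\nu+2s/\beta}$ reweighted by $\Xi_N(\mu_0)^s$. By (25), under this average $\Xi_N$ converges in law to a function $\tilde\Xi$, whose law is that of $\Xi^{(s)}$ reweighted by $\Xi^{(s)}(\mu_0)^s$. The deterministic differences $\ell(w_jr)-\ell(r)$ also converge. So $V$ converges, and (20) gives

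$$
\frac{Z_{N,K}(\mu/2N)}{Z_{N,K}(\mu_0/2N)}\longrightarrow\sum_lp_l\Big(\frac{\tilde\Xi_l(\mu)}{\tilde\Xi_l(\mu_0)}\Big)^{N_f}\tag{26}
$$

in law, jointly at finitely many $\mu\in[\mu_0/2,\mu_0]$. Both sides are analytic and bounded by one in $|\mu|<\mu_0$. By Montel's theorem and the identity theorem, (26) holds locally uniformly in this disc.

To remove $\mu_0$, consider the Poisson process of pairs $(T_l^{-1/\theta}\Xi_l(\mu_0)^{N_f},\,\Xi_l)$. By the mapping theorem it has the same intensity as the process $(cT_l^{-1/\theta},\,\tilde\Xi_l)$, with $c^\theta=Z^{(s)}(\mu_0)<\infty$. So the series (6) converges almost surely for $|\mu|\le\mu_0$, and the right side of (26) has the law of $\mathcal Z(\mu)/\mathcal Z(\mu_0)$. We divide by the value at $\mu=0$. Since $\mu_0$ is arbitrary, the convergence in Theorem 2(b) follows. Equation (7) is (22) with $a=\Xi^{(s)}(\mu)^{N_f}$.

Finally fix a point $\mu_1$. Given the other eigenvalues, $\zeta_k$ has a density between its neighbours proportional to

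$$
\zeta^{\beta(a+1)-1}e^{-\beta\zeta^2/8N}\prod_{j\ne k}|1-\zeta^2/\zeta_j^2|^\beta .
$$

By the convergence established above, the maximum of the normalized density is bounded in probability. The limiting $\zeta_k$ therefore has no atoms, and $\Xi_1(\mu_1)\ne0$ almost surely. Given all other variables, $T_1$ is uniform on $(0,T_2)$, and at most one of its values makes $\mathcal Z(\mu_1)$ vanish. This completes the proof of Theorem 2.

The case treated in [4], with $\beta=2$, $N_f=1$ and $\nu\ge0$, is especially explicit. By duality, the Laguerre formula of section 2.1, and (25),

$$
\mathrm E\,\mathcal Z(\mu)=\mathrm E\,\Xi^{(s)}(\mu)\propto\mu^{1-\nu-s}I_{\nu+s-1}(\mu),\qquad s=\sqrt{2\alpha}<1 .
$$

As $\alpha$ increases to $1/2$, the index of the Bessel function rises to its true value $\nu$. At $K=N^{1/8}$ it equals $\nu-\frac12$. There the zeros of the mean are exactly the microscopic limits of the most probable eigenvalues found in [4].

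## 6 Conclusions and outlook

In $\chi$RMT the microscopic zeros can be found by reweighting from the quenched ensemble once $K$ exceeds $N^{N_f^2/\beta}$ by a power of $N$, and they cannot be found when it falls short by a power. By (12), this threshold is the square root of the sample size suggested by the variance of the weight. Below it the sample behaves as a theory with a fractional number of flavours, and it has spurious zeros in every direction although there is no sign problem.

For $\beta=2$ and one flavour the threshold is $\sqrt N$. Above it, Theorems 1(a) and 2(a) leave any sector $|\arg m|\le\omega<\pi/2$ free of zeros with probability tending to one. Below it, spurious zeros extend to $|m|=K^{-2+o(1)}$. For two flavours the threshold is $N^2$ and the radius is $K^{-1/2+o(1)}$. By duality the results also cover samples generated with massless dynamical quarks, with $N_f$ counting only the reweighted flavours.

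We have not treated the critical value $\alpha=N_f^2/\beta$ on the microscopic scale, nor the zeros beyond that scale whose angle to the imaginary axis tends to zero. The theorems concern the matrix model. In lattice QCD the modes beyond the Thouless energy also contribute to the fluctuations of the determinant, so the threshold should differ. It would be interesting to test (7) by reweighting with the low-lying eigenvalues alone.
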